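# Negative Gradient Weights Can Replace Parameter Servers: Thresholds for Linear Convergence in the Client-Server Architecture

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

**Abstract.** Gade and Vaidya showed that distributed optimization with several parameter servers still converges when clients multiply their gradients by negative weights. We show that negative weights can make it exponentially faster. Consider $C$ clients with smooth, strongly convex objectives and $S$ servers. Each server stores one vector, hears from at most $b$ clients per iteration, and takes part in doubly stochastic consensus. Let $m=\lceil C/b\rceil$.

If $S\le m/2$, then for every bound on the weights there is a single problem on which all non-negative weights, client orders and consensus matrices leave an error of $\Omega(1/K)$ after $K$ iterations. For unconstrained problems, with designed consensus matrices applied at every iteration, $\lceil m/2\rceil+1$ servers achieve linear convergence with non-negative weights. The threshold is therefore exact for even $m$. In the same setting, four servers suffice for every $m$ once negative weights are allowed. For $4\le S\le m$, weights of relative size $O(m/S)$ are enough. This order is necessary for connected cyclic schedules with a constant step size.

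## 1 Introduction

Suppose that client $h$ holds a smooth, strongly convex function $f_h$, and that $S$ parameter servers must solve

$$\min_{x\in\mathcal X} f(x):=\sum_{h=1}^C f_h(x).$$

In the algorithm of Gade and Vaidya [1], clients upload weighted gradients, and servers alternate projected gradient steps with consensus steps. The weights may be negative, for the sake of privacy. Convergence is proved in [1] for diminishing step sizes, without a rate. Later analyses of related perturbations treat them as a cost in speed [2, 3]. We ask how fast this server update can be made when a server hears from only $b$ clients at a time.

The answer depends on the signs of the weights. With $m=\lceil C/b\rceil$, we obtain the following errors after $K$ iterations.

| Weights | Servers | Distance to the optimum | Result |
|---|---|---|---|
| Non-negative, bounded | $S\le m/2$ | $\Omega(1/K)$ for every schedule | Theorem 4 |
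| Non-negative, bounded | $S=\lceil m/2\rceil+1$ | $e^{-\Omega(K)}$ | Theorem 5 |
| Either sign, bounded | $S\ge4$ | $e^{-\Omega(K)}$ | Theorem 6 |

The last two rows concern a designated server in an unconstrained problem. They use consensus matrices of our choice at every iteration, which is more often than in [1]. Theorem 7 shows that the weights in the last row have the smallest possible order among connected cyclic schedules.

With one server, the update is the incremental gradient method. Gürbüzbalaban *et al.* [4] prove a rate of $O(1/K)$ in distance and a matching asymptotic lower bound. Finite-time lower bounds for constant step sizes are given in [5, 6], and in [7] for arbitrary permutations. Yun *et al.* [8] treat several machines, with constant step sizes and periodic full averaging. Our lower bound allows any number of servers below the threshold, a separate weight for each upload, and arbitrary time-varying consensus matrices. All of these may be chosen with full knowledge of the objectives.

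Incremental methods with extra memory are known to converge linearly. Our non-negative schedule makes the servers execute the DIAG method of Mokhtari *et al.* [9], a cyclic form of Finito and MISO [10, 11]. The new point is its realization by doubly stochastic averaging on about $m/2$ servers. Lower bounds on the number of stored vectors are known for resolvent splitting [12, 13], a different model in which arbitrary linear combinations are allowed. Shugart and Altschuler [14] show that negative step sizes help in saddle-point problems.

We borrow four further ideas: hard functions with different curvature on the two sides of the optimum [6], the counting argument behind Little's law [15], the summability of movement under balanced averaging [16], and the layout of a lattice filter [17].

### 1.1 Organization

Section 2 gives the model, and Section 3 gives the update and our two schedules. Section 4 proves the lower bound and then analyzes the schedules. Section 5 works out a small example, and Section 6 lists what remains open.

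## 2 Problem Formulation and Assumptions

Each server stores one vector in a closed convex set $\mathcal X\subseteq\mathbb R^D$. As in [1], it has no buffer for past gradients. All servers start from a common state.

**Assumption 1 (Objective Functions).** Each $f_h:\mathbb R^D\to\mathbb R$ is $\mu$-strongly convex and has an $N$-Lipschitz gradient, where $0<\mu\le N$.

**Assumption 2 (Server Fan-In).** In each iteration, each server receives nonzero weights from at most $b$ clients.

**Assumption 3 (Consensus).** Every consensus matrix is non-negative and doubly stochastic.

**Assumption 4 (Bounded Weights).** Every weight, multiplied by its step size, has absolute value at most a constant $\bar w$.

**Problem 1 (Linear Convergence).** Find the least $S$ with the following property. For all $\mu$, $N$ and $\bar w>0$, some schedule makes the state of server 1 converge linearly to the optimum of every unconstrained problem satisfying Assumption 1.

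### 2.1 Notation

We index servers by $I,J,L$ and clients by $h$. The state of server $J$ at iteration $t$ is $x_t^J$, and the optimum is $x^*$. We write $\mathbf 1$ for the all-ones vector, $e_h$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean norm. Absolute values and inequalities of vectors are taken coordinatewise. A *group* is a set $\mathcal G$ of at most $b$ clients, and $f_{\mathcal G}=\sum_{h\in\mathcal G}f_h$. Thus $m=\lceil C/b\rceil$ groups are needed to cover all clients.

## 3 Interleaved Consensus and Descent Schedules

**Projected gradient descent and consensus.** Iteration $t$ consists of the two updates of [1]:

$$\tilde x_t^J=\mathcal P_{\mathcal X}\Big[x_t^J-\sum_{h=1}^C w_t[J,h]\,\nabla f_h(x_t^J)\Big],\qquad x_{t+1}^I=\sum_{J=1}^S B_t[I,J]\,\tilde x_t^J. \tag{1}$$

A *schedule* is a sequence $(w_t,B_t)$. The algorithm of [1] is the case in which $w_t=\alpha_kW_{i,k}$ and $B_t$ is the identity between consensus steps. Its bounded update condition implies Assumption 4.

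**Cyclic schedules.** A schedule is *cyclic* if the following hold:

- $w_t=\alpha W_t$ for a constant step size $\alpha$, and $(W_t,B_t)$ has some period $T$.
- Each client has nonzero weights in exactly one iteration of each period.
- In that iteration, the client's weights satisfy $\sum_JW_t[J,h]=1$.

We set $\bar M=\max_{t,h}\sum_J|W_t[J,h]|$. The symmetric learning and bounded update conditions of [1] then hold over each period, with constants $1$ and $\bar M$. Both algorithms below are cyclic, and both satisfy Assumption 4 when $\alpha$ is small enough.

### 3.1 A Schedule with Non-Negative Weights

Let $n=\lceil m/2\rceil$, $k=\lfloor n/2\rfloor$ and $S=n+1$. Partition the clients into $m$ groups and add an empty group if $m$ is odd. Arrange the groups in pairs numbered $0,\dots,n-1$. We use two doubly stochastic operations.

- $\mathrm{Mix}(\gamma)$ replaces the states $(p,q)$ of servers 1 and 2 by $((1-\gamma)p+\gamma q,\ \gamma p+(1-\gamma)q)$.
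- $\mathrm{Delay}(J)$ swaps the state of server $J\in\{1,2\}$ with that of an auxiliary server.

**Algorithm 1.** At iteration $t$:

1. The two groups of pair $t \bmod n$ upload with weight $\alpha$, one to server 1 and the other to server 2.
2. Apply $\mathrm{Mix}(1/2)$.
3. For $i=1,\dots,k$, apply $\mathrm{Delay}(2)$ and then $\mathrm{Mix}\big(1/(n/2-i+1)\big)$.
4. Apply $\mathrm{Delay}(1)$ a total of $n-1-k$ times.
5. Apply $\mathrm{Mix}(1/2)$.

Each of the $n-1$ delays has its own auxiliary server among $3,\dots,n+1$. All mixing parameters lie in $[0,1]$. Lines 2–5 therefore multiply out to one fixed doubly stochastic matrix $B$.

### 3.2 A Schedule with Negative Weights

Let $S\ge4$ and $n=\lceil m/\lfloor S/4\rfloor\rceil$. Form $\lfloor S/4\rfloor$ teams of four servers, and leave any other servers idle. Partition the clients so that each team has $n$ groups $\mathcal G_0,\dots,\mathcal G_{n-1}$, some possibly empty.

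For $s\in[-4n,4n-1]$, define the probability vector

$$\pi(s)=\frac{1}{8n-1}\,(4n-1-s,\ 4n+s,\ 0,\ 0).$$

For $0\le j\le n-2$, put $p=2n-j$ and $q=n-j$. Let $A_j$ be the $4\times4$ matrix with rows

$$R_3=\Big(1-\frac1p\Big)e_3+\frac1p\,\pi\Big(-\frac{p(p-1)}n\Big),\qquad R_4=\Big(1-\frac1q\Big)e_4+\frac1q\,\pi\Big(\frac{q(q-1)}n\Big),$$

$$R_1=R_2=\tfrac12(\mathbf 1-R_3-R_4).$$

The arguments of $\pi$ are in range because $p\le2n$ and $q\le n$. Since $p,q\ge2$, we have $R_3+R_4\le\mathbf 1$. Hence $A_j$ is doubly stochastic.

**Algorithm 2.** At iteration $t$, with $j=t\bmod n$:

1. In each team, every client of $\mathcal G_j$ uploads to the first server with weight $4n\alpha$ and to the second with weight $-(4n-1)\alpha$.
2. If $j<n-1$, each team applies $A_j$. If $j=n-1$, all $S$ servers average their states.

This schedule has $\bar M=8n-1$.

## 4 Convergence Results

We begin with the lower bound, which covers every schedule with non-negative weights. The idea is as follows. A gradient step creates error unless it acts on a state in which all clients are equally represented. Each step then fills a whole server with the update of one group, and doubly stochastic consensus can neither copy nor discard that content. A later balanced state uses only about a $1/m$ share of it. The content therefore waits about $m/2$ steps on average, and storing it takes about $m/2$ servers.

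Until Section 4.1, assume that $2S\le m$ and $0\le w_t[J,h]\le\bar w$. Set

$$\beta=1-\frac{b(2S-1)}C>0,\qquad \varepsilon=\frac{\beta}{72\,bS^2},\qquad \lambda=\frac{\varepsilon}{b\bar w}.$$

Write $x=(u,v)\in\mathbb R^C\times\mathbb R^C$, let $\phi(r)=r^2/2+r|r|/4$, and define

$$f_h(u,v)=\lambda\sum_{l=1}^C\big(\phi(u[l])+\phi(v[l])\big)-\lambda\Big(e_h-\frac1C\mathbf 1\Big)^{T}(u-v). \tag{2}$$

Assumption 1 holds with $\mu=\lambda/2$ and $N=3\lambda/2$, and $x^*=0$. Let $\mathcal X$ be any closed convex set containing $[-2,2]^{2C}$, and start all servers at $-\mathbf 1$.

A *step* is a pair $(t,J)$, and it acts on the state $x_t^J$. Its *weight vector* is $\omega=\lambda w_t[J,\cdot]$ and its *size* is $\rho=\mathbf 1^T\omega\le\varepsilon$.

We attach to each server an *imbalance* $z\in\mathbb R^C$. It starts at $0$, is mixed by the matrices $B_t$, and changes at a step by

$$z^+=(1-\rho)z+\omega-\frac\rho C\mathbf 1. \tag{3}$$

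Finally, let $E(x)=-\mathbf 1^Tx$.

**Lemma 1.** *The projection never acts, and at all times $\|z\|_\infty\le1$ and $E(x)\ge0$. A step of size $\rho$ at a server with state $x$ and imbalance $z$ produces a state $x^+$ with*

$$E(x^+)\ge(1-\rho)E(x)+\rho\|z\|_\infty.$$

**Proof.** Let $d=\omega-\frac\rho C\mathbf 1$, so that $\|d\|_\infty\le\rho$ and $\mathbf 1^Td=0$. Before projection,

$$u^+=(1-\rho)u-\tfrac\rho2|u|+d,\qquad v^+=(1-\rho)v-\tfrac\rho2|v|-d.$$

These equations, Eq. (3) and consensus all preserve the relations

$$x\in[-2,2]^{2C},\qquad \|z\|_\infty\le1,\qquad \mathbf 1^Tz=0,\qquad u\le z,\qquad v\le-z.$$

The last two give $E(x)\ge0$ and $|u|+|v|\ge|z|$. Since $\mathbf 1^Tz=0$, it follows that $\|x\|_1\ge\|z\|_1\ge2\|z\|_\infty$. Now use $E(x^+)=(1-\rho)E(x)+\frac\rho2\|x\|_1$. ∎

Fix $K\ge1$ and a server $J_0$, and put

$$\theta=\frac{\beta}{32\,bSK}.$$

Among the steps with $t<K$, call a step *major* if $\rho\ge\theta$ and *minor* otherwise. Number the major steps $1,\dots,n$ in order of time, breaking ties arbitrarily. Step $j$ has weight vector $\omega_j$ and size $\rho_j$. Let $z_j$ be the imbalance just before it, and let $\delta_j=\|z_j\|_\infty$. Give the $S$ final states $(K,J)$ the numbers $n+1,\dots,n+S$.

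We trace states backwards by a random walk. From state $(t+1,I)$, the walk chooses $J$ with probability $B_t[I,J]$, passes through step $(t,J)$, and arrives at state $(t,J)$. It ends at time $0$.

Start the walk at the state on which step $i$ acts, or at final state $i$ if $i>n$. Let $F[i,j]$ be the probability that the first major step it passes is $j$, and let $F[i,0]$ be the probability that it passes none. Each row of $F$ sums to 1, and $F[i,j]=0$ unless $j<i$.

Suppose instead that the walk starts at a uniformly random final state. By double stochasticity, it passes each step with probability $1/S$. Hence it visits index $i$ and next index $j$ with probability $F[i,j]/S$. Summing over $i$ gives

$$\sum_iF[i,j]=1\quad(1\le j\le n),\qquad \sum_iF[i,0]=S.$$

For $0\le j<i\le n+1$, define the *remaining mass* $r_i(j)=\sum_{k\ge i}F[k,j]$. Then

$$r_{j+1}(j)=1\ \ (j\ge1),\qquad r_{i+1}(j)=r_i(j)-F[i,j],\qquad \sum_{j=0}^{i-1}r_i(j)=S. \tag{4}$$

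For the last identity, note that columns $0,\dots,i-1$ have total $S+i-1$, of which rows $1,\dots,i-1$ contribute $i-1$.

To measure influence on the output, start the walk at $(K,J_0)$ and stop it with probability $\rho_j$ whenever it reaches a major step $j$. Let $a_j$ be the probability that this *stopped walk* reaches step $j$, and put $a_j'=(1-\rho_j)a_j$. For $i>n$, put $a_i'=1$ if $i$ is the state $(K,J_0)$, and $a_i'=0$ otherwise. Then

$$a_j=\sum_ia_i'F[i,j],\qquad P:=\sum_{j=1}^na_j\rho_j\le1, \tag{5}$$

where $P$ is the probability of being stopped.

**Lemma 2.** $\displaystyle\sum_{i=1}^{n+S}\sum_{j=1}^nF[i,j]\,|a_i'-a_j|\le4S.$

**Proof.** Let $\sigma_t[J]$ be the probability that the stopped walk arrives at state $(t,J)$, and let $\hat\sigma_t=B_t^T\sigma_{t+1}$. At a minor step, $\sigma_t[J]=\hat\sigma_t[J]$. At a major step $j=(t,J)$, we have $\hat\sigma_t[J]=a_j$ and $\sigma_t[J]=a_j'$. The triangle inequality along the uniformly started walk therefore bounds the sum in the lemma by

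$$\sum_{t<K}\sum_{I,J}B_t[I,J]\,\big|\sigma_{t+1}[I]-\hat\sigma_t[J]\big|. \tag{6}$$

Define $G(p,q)=\sum_{I,L}|p[I]-q[L]|$. Let $B$ be doubly stochastic and $q=B^Tp$. For each $L$, Jensen's inequality in the columns $J\ne L$ gives

$$\sum_I|p[I]-q[L]|=\sum_{J,I}B[I,J]\,|p[I]-q[L]|\ \ge\ \sum_J|q[J]-q[L]|+\sum_IB[I,L]\,|p[I]-q[L]|.$$

Jensen's inequality also gives $G(p,q)\le G(p,p)$. Summing over $L$, we obtain

$$\sum_{I,L}B[I,L]\,|p[I]-q[L]|\le G(p,p)-G(q,q).$$

So (6) is at most the total decrease of $G(\sigma,\sigma)$ caused by consensus, going backwards in time. Initially $G(\sigma_K,\sigma_K)=2(S-1)$. Stopping removes total probability at most 1, and so raises $G$ by at most $2(S-1)$ in all. Since $G\ge0$, the bound follows. ∎

The next lemma is the storage count. Put $c_j=a_j\omega_j$ and $\ell_i=\max_h\sum_{j=1}^nF[i,j]\,c_j[h]$.

**Lemma 3.** $\displaystyle P\le b(2S-1)\sum_{i=1}^n\ell_i+S^2\varepsilon.$

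**Proof.** Define

$$\Psi_i=\sum_{h=1}^C\ \sum_{1\le j,k<i}r_i(j)\,r_i(k)\min\{c_j[h],c_k[h]\}.$$

Then $\Psi_1=0$. Also $\Psi_{n+1}\le S^2\varepsilon$, by Eq. (4) and $\mathbf 1^Tc_j\le\varepsilon$.

In passing from $\Psi_i$ to $\Psi_{i+1}$, the new pair $(i,i)$ adds $a_i\rho_i$, and the other new pairs add non-negative terms. By Eq. (4) and symmetry in $j$ and $k$, the old pairs lose

$$\sum_{1\le k<i}\big(2r_i(k)-F[i,k]\big)\sum_h\sum_{1\le j<i}F[i,j]\min\{c_j[h],c_k[h]\}.$$

The vector $c_k$ has at most $b$ nonzero entries, so the inner double sum is at most $b\ell_i$. The coefficients $2r_i(k)-F[i,k]$ are non-negative, and their sum over $0\le k<i$ is $2S-1$. Thus

$$\Psi_{i+1}-\Psi_i\ge a_i\rho_i-b(2S-1)\ell_i.$$

Sum over $i=1,\dots,n$. ∎

**Theorem 4.** *Let $S\le m/2$ and $\bar w>0$. Consider problem (2) on a closed convex set $\mathcal X\supseteq[-2,2]^{2C}$, started at $-\mathbf 1$. Take any schedule with non-negative weights that satisfies Assumptions 2–4. Then for every $K\ge1$, every convex combination $\hat x$ of the states $x_t^J$ with $t\le K$ satisfies*

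$$\|\hat x-x^*\|\ge\frac{\beta^2}{1024\,b^2S^2\sqrt{2C}}\cdot\frac1K.$$

**Proof.** Let $\Gamma=\sum_{j=1}^na_j\delta_j$. Unroll Lemma 1 along the walk from $(K,J_0)$. On any path, the factors $1-\rho$ of the minor steps have product at least $1-K\theta\ge\frac12$. The initial value of $E$ is $2C$. Hence

$$E(x_K^{J_0})\ge\frac12\Big(2C(1-P)+\sum_ja_j\rho_j\delta_j\Big)\ge C(1-P)+\frac{\theta\Gamma}2. \tag{7}$$

We next bound $\Gamma$ from below. Let $\tau_i$ be the expected number of minor steps that the walk defining $F[i,\cdot]$ passes before it meets a major step or ends. The stopped walk passes at most $K$ steps, so $\sum_ia_i'\tau_i\le K$. A minor step changes $z$ by at most $2\theta$ in the maximum norm. Unrolling Eq. (3) therefore gives, for $i\le n$,

$$z_i=\sum_{j=1}^nF[i,j]\Big((1-\rho_j)z_j+\omega_j-\frac{\rho_j}C\mathbf 1\Big)+\nu_i,\qquad\|\nu_i\|_\infty\le2\theta\tau_i.$$

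Consequently,

$$\max_h\sum_{j=1}^nF[i,j]\,\omega_j[h]\le\sum_{j=1}^nF[i,j]\Big(\frac{\rho_j}C+\delta_j\Big)+\delta_i+2\theta\tau_i.$$

Since $0\le\omega_j[h]\le\varepsilon$, we also have

$$\ell_i\le a_i'\max_h\sum_{j=1}^nF[i,j]\,\omega_j[h]+\varepsilon\sum_{j=1}^nF[i,j]\,|a_i'-a_j|.$$

Combine these two inequalities and sum over $i\le n$. Using Eq. (5), $a_i'\le a_i$ and Lemma 2, we get

$$\sum_{i=1}^n\ell_i\le\frac PC+2\Gamma+2\theta K+4S\varepsilon.$$

Substitution in Lemma 3 yields

$$\beta P\le4bS\,\Gamma+4bS\,\theta K+9bS^2\varepsilon=4bS\,\Gamma+\frac\beta4.$$

If $P\ge\frac12$, then $\Gamma\ge\beta/(16bS)$, and Eq. (7) gives

$$E(x_K^{J_0})\ge\frac{\beta^2}{1024\,b^2S^2K}.$$

If $P<\frac12$, the first term of Eq. (7) gives the same bound.

Problem (2) depends on neither $K$ nor $J_0$. The bound therefore holds for every state up to time $K$, including the initial one. Since $E$ is linear, it holds for $\hat x$. Finally, $\|\hat x\|\ge E(\hat x)/\sqrt{2C}$. ∎

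**Remark 1.** One problem defeats all schedules, so the theorem also covers random and adaptive schedules. It needs neither connectivity nor the symmetric learning condition. With $\mathcal X=[-2,2]^{2C}$, the problem satisfies the assumptions of [1] on the objectives and the decision set.

**Remark 2.** The order $1/K$ is attained on $\mathbb R^D$ by one server that visits the clients in turn (compare [4]). Use weight $\alpha_k=\min\{\bar w,1/N,2/(\mu k)\}$ in pass $k$, and compare the iterates with the points $x^*-\alpha_k\sum_{h\le j}\nabla f_h(x^*)$. The error obeys $d_{k+1}\le(1-\alpha_k\mu)d_k+O(\alpha_k^2)$, so $d_k=O(1/k)$. With non-negative weights, $\lfloor m/2\rfloor$ servers thus have the same worst-case exponent as one.

### 4.1 Non-Negative Weights above the Threshold

In the next two theorems $\mathcal X=\mathbb R^D$. All states remain bounded, so the conclusions also hold on any compact convex set that contains the trajectory, including the intermediate states $\tilde x_t^J$.

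**Theorem 5.** *Let Assumption 1 hold, and let $\mathcal X=\mathbb R^D$, $n=\lceil m/2\rceil$ and $0<\alpha\le1/(bN)$. Algorithm 1 uses $n+1$ servers and satisfies*

$$\|x_t^1-x^*\|\le\Big(1-\frac{\alpha\mu}2\Big)^{\lfloor t/n\rfloor}\max_{0\le j<n}\|x_j^1-x^*\|.$$

**Proof.** Servers 1 and 2 begin iteration $t$ in a common state $y_t$. Let $\mathcal G,\mathcal G'$ be the groups that upload. After line 2, both servers hold

$$s_t=T_t(y_t),\qquad T_t(y)=y-\frac\alpha2\nabla(f_{\mathcal G}+f_{\mathcal G'})(y).$$

For $t<0$, let $s_t$ be the initial state. Let $\zeta$ be the shift $(\zeta s)_t=s_{t-1}$. A delay returns what was deposited in its auxiliary server one iteration earlier, so it acts as $\zeta$.

Put $\gamma_i=n/2-i$. We claim that after round $i$ of line 3, servers 1 and 2 hold $\frac2np_i(\zeta)s$ and $\frac2nq_i(\zeta)s$, where

$$p_i=\gamma_i+\sum_{l=1}^i\zeta^l,\qquad q_i=\sum_{l=0}^{i-1}\zeta^l+\gamma_i\zeta^i.$$

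This holds for $i=0$. For $i\ge1$, let $U=\sum_{l=1}^{i-1}\zeta^l$. After the delay in round $i$, the two polynomials are $U+\gamma_{i-1}$ and $U+\gamma_{i-1}\zeta^i$. Applying $\mathrm{Mix}(1/\gamma_{i-1})$ turns them into $U+\gamma_i+\zeta^i$ and $U+1+\gamma_i\zeta^i$, as claimed.

We have $\gamma_k=0$ if $n=2k$, and $\gamma_k=\frac12$ if $n=2k+1$. In both cases,

$$\zeta^{\,n-1-k}p_k+q_k=1+\zeta+\dots+\zeta^{n-1}.$$

Lines 4 and 5 therefore give, for $t\ge n-1$,

$$y_{t+1}=\frac1n\sum_{j=0}^{n-1}T_{t-j}(y_{t-j}).$$

This is the DIAG recursion, and we finish as in [9]. Each pair contains between 1 and $2b$ clients, so each $T_t$ is a contraction with factor $1-\alpha\mu/2$. Any $n$ consecutive iterations use every client once, so $\frac1n\sum_jT_{t-j}(x^*)=x^*$. Hence

$$\|y_{t+1}-x^*\|\le\Big(1-\frac{\alpha\mu}2\Big)\max_{0\le j<n}\|y_{t-j}-x^*\|,$$

and induction completes the proof. ∎

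**Remark 3.** For non-negative weights, Theorems 4 and 5 place the answer to Problem 1 between $\lfloor m/2\rfloor+1$ and $\lceil m/2\rceil+1$. For even $m$ it is exactly $m/2+1$.

### 4.2 Negative Weights

**Theorem 6.** *Let Assumption 1 hold, and let $\mathcal X=\mathbb R^D$ and $S\ge4$. If all servers begin a period of Algorithm 2 at $y$, then server 1 stays at $y$ until the period ends, and all servers end it at*

$$y-\frac\alpha S\nabla f(y).$$

*For $0<\alpha\le S/(CN)$, each period therefore multiplies the distance to $x^*$ by at most $1-\alpha C\mu/S$. If $S\le m$, then $\bar M\le64\,m/S$.*

**Proof.** Fix a team and let $G_j=\alpha\sum_{i<j}\nabla f_{\mathcal G_i}(y)$. We claim that before iteration $j$ of the period, the team's states are

$$\Big(y,\quad y,\quad y-\frac pnG_j,\quad y+\frac qnG_j\Big),\qquad p=2n-j,\quad q=n-j.$$

This holds for $j=0$. Assume it for some $j$, and put $g=\alpha\nabla f_{\mathcal G_j}(y)$. After the upload, the first two servers hold $y-4ng$ and $y+(4n-1)g$. The four states then sum to $4y-G_{j+1}$, and their combination with weights $\pi(s)$ equals $y+sg$.

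If $j<n-1$, rows $R_3$ and $R_4$ produce

$$y-\frac{p-1}nG_{j+1}\qquad\text{and}\qquad y+\frac{q-1}nG_{j+1}.$$

These sum to $2y-G_{j+1}$. The matrix $A_j$ preserves the sum of the four states, and $R_1=R_2$. So the first two servers both return to $y$, which proves the claim.

After the last upload, the states of all $S$ servers sum to $Sy-\alpha\nabla f(y)$, and averaging gives the stated point. The contraction follows because $f$ is $C\mu$-strongly convex with a $CN$-Lipschitz gradient. Finally, $\lfloor S/4\rfloor\ge S/7$ gives $n\le8m/S$ when $S\le m$, and $\bar M=8n-1$. ∎

### 4.3 Size of the Negative Weights

Call a cyclic schedule *connected* if $B_{T-1}\cdots B_0$ is irreducible. Call it *exact* if there is $\alpha_0>0$ such that $x^1_{kT}\to x^*$ for all $\alpha\in(0,\alpha_0)$, all common initial states, and all problems on $\mathcal X=\mathbb R$ with $\mu=\frac12$ and $N=\frac32$. No rate is required. Algorithm 2 is connected and exact.

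**Theorem 7.** *Every connected, exact cyclic schedule satisfying Assumptions 2 and 3 has*

$$bS(4\bar M+1)\ge C.$$

*If consensus is performed only at the end of each period, then $bS\ge C$, whatever the weights.*

**Proof.** See Appendix A. ∎

Since $\bar M\ge1$, the first bound gives $\bar M\ge C/(5bS)$. For $4\le S\le m$, the least $\bar M$ of a connected, exact cyclic schedule is therefore $\Theta(m/S)$. The second bound explains why our schedules perform consensus inside the period.

## 5 Numerics

We give an example that can be checked by hand. Take $C=4$, $b=1$ and $f_h(x)=(x-h)^2$, so that $x^*=2.5$. Algorithm 1 uses three servers and the matrix

$$B=\begin{bmatrix}1/4&1/4&1/2\\1/4&1/4&1/2\\1/2&1/2&0\end{bmatrix}.$$

Clients 1 and 2 upload in even iterations, and clients 3 and 4 in odd ones. With $\alpha=1/4$, servers 1 and 2 follow

$$y_{t+1}=\frac{y_t+y_{t-1}}4+\frac54\qquad(t\ge1),$$

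which converges linearly to $2.5$. Server 3 does not converge. In the limit it alternates between $2$ and $3$, and this disagreement stores the correction needed by the next pair of clients.

## 6 Discussion

Negative weights were introduced in [1] to hide gradients from servers. Our results show that they also reduce the number of servers needed for linear convergence. With 1000 clients and $b=1$, bounded non-negative weights need exactly 501 servers, while weights of both signs need at most four. For connected cyclic schedules, the constant $\bar M$ of the bounded update condition trades against the number of servers, with $S\bar M$ of order $C/b$.

Several questions remain open. For odd $m$, our bounds for non-negative weights differ by one server. We do not determine whether fewer than four servers suffice with negative weights. The constant in Theorem 4 is not optimized in $C$ and $S$, and unbounded weights are not covered. Our schedules need control of the consensus matrices and an inactive constraint, and we make no privacy claim for them.

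## A Appendix: Proof for Theorem 7

Constants in this proof do not depend on $\alpha$. Let $\Pi=B_{T-1}\cdots B_0$, and let $R$ be the matrix that sets the first coordinate to zero. Since $\Pi$ is stochastic and irreducible, the Perron–Frobenius theorem shows that $\Pi R$ has spectral radius less than 1.

**Periodic orbits.** Fix a small $\alpha$. Call a tuple $\psi=(\psi_h)$ of functions on $\mathbb R$ *admissible* if $\sum_h\psi_h(0)=0$ and all its difference quotients lie in a compact subinterval of $(\alpha/2,3\alpha/2)$. Then $f_h'(x)=\psi_h(x/\alpha)$ defines a problem covered by exactness, with $x^*=0$. In the variable $\xi=x/\alpha$, a step reads

$$\xi^J\leftarrow\xi^J-\sum_hW_t[J,h]\,\psi_h(\xi^J).$$

The map $\Phi$ of one period differs from $\Pi$ by an $O(\alpha)$-Lipschitz map. For small $\alpha$, the map $\Phi\circ R$ is therefore a contraction, with a norm and a factor independent of $\alpha$ and $\psi$.

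By exactness, the actual trajectory satisfies $\xi_{(k+1)T}=\Phi(R\xi_{kT})+o(1)$. It converges to the fixed point of $\Phi\circ R$, whose first coordinate must then be zero. That fixed point generates a periodic orbit of the actual recursion. By contraction, changing $\psi$ by at most $s$ in the supremum norm moves this orbit by $O(s)$.

Let $Z$ be the set of pairs $(t,J)$, with $0\le t<T$, at which the orbit has $\xi_t^J=0$. It contains $(0,1)$. For each small $\alpha$, choose an admissible $\psi$ that minimizes $|Z|$. Then take a sequence $\alpha\to0$ along which $Z$ is the same set.

**A linear recursion.** Let $g,g'\in\mathbb R^C$ with $\mathbf 1^Tg=0$. Choose Lipschitz functions $\chi_h$, bounded by $\max\{|g_h|,|g_h'|\}$, that equal $g_h$ at $0$ and equal $g_h'$ near every nonzero value of the orbit.

For small $s>0$, the tuple $\psi+s\chi$ is admissible. The nonzero values of its orbit stay nonzero and inside those neighborhoods. By minimality, $Z$ does not change.

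Let $\eta$ be the difference of the two orbits divided by $s$. It is periodic, bounded independently of $\alpha$, and zero on $Z$. Up to an error $O(\alpha)$ at steps outside $Z$, it obeys

$$\eta^J\leftarrow\eta^J-\begin{cases}\sum_hW_t[J,h]\,g_h,&(t,J)\in Z,\\[2pt] \sum_hW_t[J,h]\,g_h',&(t,J)\notin Z,\end{cases}\qquad\text{followed by }B_t. \tag{8}$$

Passing to a subsequence as $\alpha\to0$, we obtain for every such $(g,g')$ an exact periodic solution of (8) that vanishes on $Z$.

Take $g=0$ and $g'=e_h$. Consensus preserves $\sum_J\eta^J$, so periodicity forces the weights of client $h$ outside $Z$ to sum to $0$. Its weights on $Z$ therefore sum to $1$.

**The first bound.** Take $g'=0$ and $\|g\|_\infty\le1$. A step in $Z$ overwrites $\eta^J$ by $-\sum_hW_t[J,h]g_h$, which has absolute value at most $b\bar M$. Other steps leave $\eta^J$ unchanged.

This overwriting recursion maps the cube $[-b\bar M,b\bar M]^S$ into itself. Its linear part over a period is non-negative and entrywise at most $\Pi R$, so all its trajectories approach the periodic solution. That solution therefore lies in the cube.

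Let $H_t$ be the set of clients that upload before iteration $t$ of the period. Then

$$\sum_{h\in H_t}g_h=\sum_J\eta_0^J-\sum_J\eta_t^J\le2Sb\bar M.$$

At most $bS$ clients upload in one iteration, so for some $t$ the size of $H_t$ is within $bS/2$ of $C/2$. For this $t$, a zero-sum $g$ with $\|g\|_\infty\le1$ can make the left side equal to

$$\min\{|H_t|,\ C-|H_t|\}\ge\frac{C-bS}2.$$

Hence $C\le bS(4\bar M+1)$.

**The second bound.** Suppose that $B_t$ is the identity for $t<T-1$. We may assume $b<C$. With $g'=0$, the value $\eta^J$ does not change between consecutive steps of server $J$ that lie in $Z$.

So every such step, except the server's last one in the period, satisfies $\sum_hW_t[J,h]g_h=0$ for all zero-sum $g$. Its row of weights is therefore constant in $h$. Since $b<C$, the row has a zero entry, and so it vanishes.

Each server thus has at most one step in $Z$ with nonzero weights. Every client has a nonzero weight on $Z$, and therefore $C\le bS$. ∎
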